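\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Overlaps in Random Boolean CSP: a Counterexample and an Elementary Proof of a Corrected Sharp Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A formula is \emph{$q$-satisfiable} if it has two satisfying assignments that agree on a fraction $q\pm1/\sqrt n$ of its $n$ variables. Istrate \cite{Is07} stated that this property of a random Boolean CSP has a sharp threshold for all $q\in(0,1]$, provided that the constraint set rules out both constant assignments and no constraint implies a literal or a relation $x_i\ne x_j$. This statement is false, so it cannot be proved at full strength. We prove the following instead.
\begin{enumerate}
\item The statement holds under one more hypothesis, on unicyclic formulas, which is met by $k$-SAT, NAE-$k$-SAT, $k$-XOR-SAT and positive 1-in-$k$ SAT for $k\ge3$. Under the original hypotheses it holds for $q$ close to $1$, and for all $q$ if below the threshold we may delete an arbitrarily slowly growing number of constraints. The proof does not use the Friedgut--Bourgain theorem or any other sharp threshold criterion.
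\item A single constraint meeting the original hypotheses gives a coarse threshold for all small $q>0$.
\item Random 2-SAT has a sharp threshold for every $q\in(0,1]$. At density $c<1$ its solutions form one cluster, as stated in \cite{Is07}. Contrary to \cite{Is07}, small overlaps do not occur when $c>1/2$.
\end{enumerate}
\end{abstract}

\section{Introduction}

Statistical Physics predicts that the solutions of many random constraint satisfaction problems break into distant clusters before they disappear. M\'ezard, Mora and Zecchina \cite{MMZ} detected such a splitting in random $k$-SAT by asking which distances occur between solutions.

\begin{definition}
The \emph{overlap} of two assignments to $n$ variables is the fraction of variables to which they give equal values. A formula is \emph{$q$-satisfiable} if it has satisfying assignments $A,B$ whose overlap is within $1/\sqrt n$ of $q$.
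\end{definition}

Their method starts from a sharp threshold for $q$-satisfiability, proved for $k$-SAT with $k\ge3$ by Daud\'e et al.\ \cite{DMMZ}. Theorem~1 of Istrate \cite{Is07} asserts the same for all constraint sets on the sharp side of the Boolean classification in \cite{CD,Is05}. Its proof uses the Friedgut--Bourgain criterion \cite{Fr}, and it has a gap in Lemma~2 of that paper. There one takes $k$ variables, none of which can have a given value in both $A$ and $B$, and infers that a constraint forcing this value on one of them destroys all pairs $(A,B)$. But $A$ and $B$ may satisfy that constraint through different variables.

Theorem~\ref{thm:coarse} shows that the gap cannot be closed. Parity constraints can force $A$ and $B$ to be complementary on most variables, and then one triangle of 2-clauses is fatal. Theorem~\ref{thm:sharp} excludes such obstructions by a hypothesis on unicyclic formulas. Apart from basic facts on sparse random hypergraphs, its proof needs only the Efron--Stein and Janson inequalities. At $q=1$ no extra hypothesis is needed, so we also get an elementary proof of the sharp side of \cite{CD,Is05}.

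The closest earlier arguments are the proofs of the satisfiability conjecture by Carenini \cite{Ca} and OpenAI \cite{OA}, which avoid Friedgut's theorem for $k$-SAT, $k\ge3$. See \cite{Ga} for an exposition and \cite{Za} for NAE-$k$-SAT. From \cite{OA} we take the idea of applying the Efron--Stein inequality to the hitting time. The variance bound obtained there, $O(n^{1+2/k})$, comes from counting frozen variables and gives no concentration for $k=2$. Our constraints may imply 2-clauses and act on pairs of assignments, so we argue differently, without seeking a rate. We show that the damage done by one constraint can be repaired in many disjoint ways, each by boundedly many deletions. Lowering the density slightly is then very likely to perform one of the repairs.

Several other ingredients have precedents. Simulating a local condition by extra random constraints goes back to Friedgut \cite{Fr}; see also \cite{AM}. The role of unicyclic formulas over larger domains is studied in \cite{Mo,HM}. Hitting times with a budget of deletions occur in \cite{Pa}. The distance gap and complement symmetry of parity constraints are described in \cite{MM}.

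\section{Preliminaries}

Fix $k\ge2$ and a set $\C$ of nonempty $k$-ary Boolean relations. A \emph{constraint} is a member of $\C$ applied to an ordered tuple of $k$ distinct variables. Let $N=\Theta(n^k)$ be the number of constraints. In the version of Molloy's model \cite{Mo} used in \cite{Is07}, each is present independently with probability $p$.

\begin{definition}
Let $p_\varepsilon$ be the value of $p$ at which $q$-satisfiability fails with probability $\varepsilon$. The problem $q$-overlap-$SAT(\C)$ has a \emph{sharp threshold} if $(p_{1-\varepsilon}-p_\varepsilon)/p_{1/2}\to0$ for all $\varepsilon\in(0,1/2)$. It has a \emph{coarse threshold} if this ratio stays bounded away from $0$ for some such $\varepsilon$.
\end{definition}

We let uniformly random constraints arrive in a Poisson process of rate $n$, and write $\Phi_t$ for the formula at time $t$. This is exactly the model above with $p=1-\exp(-tn/N)\sim tn/N$, and $t$ is the expected constraint density. A variable is \emph{isolated} if it occurs in no constraint. With high probability (w.h.p.), $\Phi_t$ has $(\exp(-kt)+o(1))n$ isolated variables. A formula is \emph{tree-like} or \emph{unicyclic} if its variable--constraint incidence graph is connected and has, respectively, no cycle or one cycle.

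\begin{definition}
The set $\C$ is \emph{interesting} if one of its relations rejects the all-zero tuple and one rejects the all-one tuple. A relation \emph{strongly depends on a literal} if it fixes the value of some variable. It \emph{strongly depends on a 2XOR relation} if it implies $x_i\ne x_j$ for some $i\ne j$.
\end{definition}

\begin{definition}
We view a pair $(A,B)$ of assignments as a word $\sigma\in D^n$, where $D=\{00,01,10,11\}$. It satisfies a formula if both $A$ and $B$ do. For $E\subseteq D$, a formula is \emph{solvable over $E$} if it is satisfied by a pair with all values in $E$.
\end{definition}

We use two textbook inequalities.

\smallskip\noindent
\emph{Efron--Stein (Poincar\'e) inequality} \cite[Ch.~18]{LP}. If $\Pi$ is a Poisson process of finite intensity measure $\nu$ and $F$ is bounded and measurable, then
\[
\Var F(\Pi)\le\int\Ex\,(F(\Pi+z)-F(\Pi))^2\,\nu(dz).
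\]

\noindent
\emph{Janson's inequality} \cite[Ch.~2]{JLR}. Choose the elements of a finite set independently, and fix a family of subsets. Let $\mu$ be the expected number of members that are entirely chosen. Let $\mu_2$ be the expected number of ordered intersecting pairs of such members, equal pairs included. Then no member is entirely chosen with probability at most $\exp(-\mu^2/(2\mu_2))$.

\section{Results}

Hypotheses (i)--(iii) below are those of \cite[Theorem~1]{Is07}.

\begin{theorem}\label{thm:sharp}
Suppose that (i) $\C$ is interesting, (ii) no relation in $\C$ strongly depends on a literal, and (iii) none strongly depends on a 2XOR relation.
\begin{itemize}
\item[(a)] The problem $q$-overlap-$SAT(\C)$ has a sharp threshold for every $q\in(0,1]$, provided that also
\begin{quote}
(iv) for each $E\subseteq D$, if all tree-like formulas are solvable over $E$, then so are all unicyclic formulas.
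\end{quote}
\item[(b)] Without (iv), the threshold is sharp for $q\in[1-\eta,1]$, where $\eta=\eta(\C)>0$.
\item[(c)] Without (iv), let $q\in(0,1]$ and let $\omega(n)\to\infty$ be integers. There is $c_n=\Theta(1)$ such that for every $\varepsilon\in(0,1)$, w.h.p.\ $\Phi_{(1+\varepsilon)c_n}$ is not $q$-satisfiable, while $\Phi_{(1-\varepsilon)c_n}$ is $q$-satisfiable after deleting at most $\omega(n)$ constraints.
\end{itemize}
\end{theorem}

The new hypothesis is easy to verify in the usual examples.

\begin{proposition}\label{prop:iv}
Assume (i)--(iii). Then (iv) holds if, for every $C\in\C$, the relation $C^*(x)=C(x)\wedge C(\overline x)$ is nonempty and does not strongly depend on a 2XOR relation. This includes $k$-SAT for $k\ge3$, and every $\C$ whose relations are invariant under complementation, such as NAE-$k$-SAT for $k\ge3$. Condition (iv) also holds for $k$-XOR-SAT and positive 1-in-$k$ SAT, $k\ge3$.
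\end{proposition}

It cannot be dropped from part (a).

\begin{theorem}\label{thm:coarse}
Let $k$ be even and large enough, and let $\C$ consist of the relation
\[
(x_1\vee x_2)\wedge(x_3\oplus\dots\oplus x_k=1).
\]
Then $\C$ satisfies (i)--(iii), but $q$-overlap-$SAT(\C)$ has a coarse threshold for every sufficiently small $q>0$.
\end{theorem}

On the other hand, (iv) is not necessary for sharpness. It fails for 2-SAT, with $E=\{01,10\}$, and we treat that problem separately.

\begin{theorem}\label{thm:2sat}
For random 2-SAT the following hold.
\begin{itemize}
\item[(a)] If $c<1$, then w.h.p.\ any two solutions of $\Phi_c$ are joined by a sequence of solutions in which each step changes $O(\log n)$ variables.
\item[(b)] For every $q\in(0,1]$, $q$-satisfiability has a sharp threshold.
\item[(c)] If $c>1/2$, there is $q_0>0$ such that w.h.p.\ any two solutions of $\Phi_c$ have overlap greater than $q_0$.
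\end{itemize}
\end{theorem}

Part (a) is the single cluster statement of \cite[Theorem~2(i)]{Is07}. Part (c) refutes \cite[Theorem~2(ii)]{Is07}, which asserts $q$-satisfiability for all $c<1$ and $q\in(0,1]$.

\section{Proof of Theorem~\ref{thm:sharp}}

Hypotheses (ii) and (iii) enter through a known fact \cite{CD,Is05}, whose proof we include.

\begin{lemma}\label{lem:cycle}
Under (ii) and (iii), every tree-like or unicyclic formula is satisfiable.
\end{lemma}

\begin{proof}
By (ii), a tree can be satisfied outwards from any value at its root, so only the cycle matters. Project each constraint on the cycle to its two cycle variables. Each projection contains one of the bijections $\{00,11\}$, $\{01,10\}$, and is not equal to the second. If all equal the first, make the cycle variables constant. Otherwise some projection $P$ has at least three elements. Following bijections along the rest of the cycle gives two possible pairs of values for the ends of $P$, and one of them lies in $P$.\qed
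\end{proof}

\subsection{The hitting time}

Let $Q$ be the set of $q$-satisfiable formulas and let $K=2^{k+1}|\C|$. Let $T$ be the first time at which $\Phi_t\notin Q$, capped at $K$.

Every assignment is constant on at least half of the variables. By (i), it violates a random constraint with probability at least $1/K$. So $\Phi_K$ has at most $2^n\exp(-n)$ solutions in expectation, and $T<K$ w.h.p. For a small constant $t_0>0$, w.h.p.\ all components of $\Phi_{t_0}$ are tree-like or unicyclic \cite{SS}, and more than $(1-q)n$ variables are isolated. Taking a solution from Lemma~\ref{lem:cycle} and flipping isolated variables shows that $T>t_0$ w.h.p. Hence \emph{the threshold is sharp if $\Var T\to0$}.

Let $e$ be an independent uniform constraint, and let $\Delta\in[0,K]$ be the decrease in $T$ caused by inserting $e$ at time $0$. Then
\begin{equation}\label{eq:var}
\Var T\le Kn\,\Ex\Delta^2,\qquad n\,\Ex\Delta\le1 .
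\end{equation}
The first bound is the Efron--Stein inequality, since inserting $e$ later decreases $T$ by at most $\Delta$. The second holds because constraints arrive at rate $n$:
\[
n\,\Ex\Delta=\int_0^K n\Pr[\Phi_t\in Q,\ \Phi_t+e\notin Q]\,dt
=-\int_0^K\frac{d}{dt}\Pr[\Phi_t\in Q]\,dt\le1 .
\]

\noindent\textbf{Theorem~\ref{thm:sharp}(c).}
Define $T_i$ like $T$, but allowing $i$ constraints to be deleted, and put $T_{-1}=0$. The bounds (\ref{eq:var}) hold in the same way for the average $\overline T$ of $T_0,\dots,T_{\omega-1}$. Inserting $e$ cannot take $T_i$ below $T_{i-1}$, so by telescoping it lowers $\overline T$ by at most $K/\omega$. Thus $\Var\overline T\le K^2/\omega\to0$. Since $T\le\overline T\le T_\omega$, we can take $c_n=\Ex\overline T$.\qed

\smallskip
For (b) it suffices to treat $q=1$. Indeed, w.h.p.\ $\Phi_K$ has at least $\eta n$ isolated variables, where $\eta=\exp(-kK)/2$, and then $T$ is the same for all $q\in[1-\eta,1]$. When $q=1$ we may take $A=B$, so in that case \emph{we redefine $D=\{00,11\}$}. Condition (iv) then holds by (i) and Lemma~\ref{lem:cycle}.

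We may therefore assume (iv) and prove (a) and (b) together. It is enough to show that, for every fixed $\varepsilon>0$,
\begin{equation}\label{eq:goal}
\Pr[\Delta>3\varepsilon]=o(1/n),
\end{equation}
because (\ref{eq:var}) then gives $\Var T\le3\varepsilon K+o(1)$.

Small errors in the overlap will be harmless. Call a formula \emph{nearly $q$-satisfiable} if it has a satisfying pair of overlap within $2/\sqrt n$ of $q$.

\begin{lemma}\label{lem:thin}
Take a nearly $q$-satisfiable formula with $O(n)$ constraints. Delete each constraint, except possibly a specified one, independently with a probability bounded away from $0$. The result is $q$-satisfiable w.h.p.
\end{lemma}

\begin{proof}
This is trivial for $q=1$. For $q<1$ the pair $(A,B)$ agrees on $\Omega(n)$ variables and disagrees on $\Omega(n)$ variables. Each class contains $\Omega(n)$ variables of bounded degree, outside the specified constraint, no two of which share a constraint. These become isolated independently, with probabilities bounded away from $0$. So w.h.p.\ $\Omega(n)$ variables of each class become isolated. Flipping $B$ on them moves the overlap in either direction, in steps of $1/n$.\qed
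\end{proof}

\subsection{Attaching constraints at random variables}

We will cut out a neighborhood of $e$, solve it separately, and put it back. It meets the rest of the formula at uniformly random variables. The next two lemmas show that all but boundedly many of the connecting constraints can then be satisfied.

For each $E\subseteq D$ over which some tree-like formula is unsolvable, fix such a formula $F_E$. Let $h$ be four times the largest number of variables in these formulas. Note that $h$ does not depend on $n$ or on the constants chosen next. Fix $\varepsilon>0$ and an integer $R\ge1$, take $n$ large, and put
\[
r=\lceil(\log n)^{R+2}\rceil,\qquad L=r^4,\qquad b=n^{-1/(2h)},\qquad
\theta_j=n^{-2}(2h)^{j-L}.
\]

\begin{definition}
A \emph{batch} is an independent copy of $\Phi_{\varepsilon/L}$. A set $W\subseteq D^n$ \emph{survives} a formula if some member of $W$ satisfies it. For $j\ge0$, $W$ is \emph{$j$-large} if it survives the union of $j$ batches with probability at least $\theta_j$.
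\end{definition}

A $j$-large set is nonempty, and the property persists if we enlarge the set or decrease $j$.

A \emph{type} $\tau$ is a relation of $\C$ with a marked position. Let $d\in D$ and let $y$ be a tuple of $k-1$ distinct variables. Write $[\tau,d,y]$ for the set of $\sigma\in D^n$ such that the relation holds, in both coordinates, with $d$ in the marked position and $\sigma(y)$ in the others.

\begin{definition}
A value $d\in D$ is \emph{safe} for $(W,j)$ if, for every type $\tau$, the set $W\cap[\tau,d,y]$ is $j$-large for all but at most a fraction $b$ of the tuples $y$. Let $E(W,j)$ be the set of safe values.
\end{definition}

Clearly $E(W',j')\subseteq E(W,j)$ whenever $W'\subseteq W$ and $j'\ge j$.

\begin{lemma}\label{lem:safe}
If $W$ is $(j+1)$-large, then all tree-like formulas are solvable over $E(W,j)$. In particular $E(W,j)\ne\emptyset$.
\end{lemma}

\begin{proof}
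Suppose not, and let $E=E(W,j)$. For each $d\in D\setminus E$ there are a type $\tau_d$ and a set $Y_d$ of tuples, of density greater than $b$, such that $W\cap[\tau_d,d,y]$ is not $j$-large for $y\in Y_d$. Extend the tree $F_E$ as follows. For each of its variables $z$ and each $d\in D\setminus E$, add a constraint of type $\tau_d$, with $z$ in the marked position and a tuple $y_{z,d}$ of fresh variables in the others. This adds at most $h$ constraints. Call a copy of the extended tree on our $n$ variables \emph{blocking} if every $y_{z,d}$ is placed in $Y_d$.

The blocking copies form a fraction at least $b^h-O(1/n)=\Omega(n^{-1/2})$ of all placements. If the tree has $m$ constraints, it has $(k-1)m+1$ variables. A batch contains each constraint with probability $\Theta(n^{1-k}/L)$, so it contains $\mu\ge n^{1/2-o(1)}$ blocking copies in expectation. Two copies sharing $m'\ge1$ constraints share at least $(k-1)m'+1$ variables. Thus a given copy shares exactly $m'$ constraints with $O(n^{(k-1)(m-m')})$ others, which gives $\mu_2=O(\mu)$. By Janson's inequality, a batch contains no blocking copy with probability at most $\exp(-n^{1/3})$.

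A pair that satisfies a blocking copy takes a value $d\notin E$ at some variable $z$ of $F_E$, and so lies in $[\tau_d,d,y_{z,d}]$. Conditioning on the first batch, we see that $W$ survives $j+1$ batches with probability at most
\[
h\theta_j+\exp(-n^{1/3})<2h\theta_j=\theta_{j+1},
\]
because $\theta_j\ge\theta_0\ge\exp(-(\log n)^{O(1)})$. This is a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:attach}
For every $L$-large set $S$ there is a set $E\subseteq D$, over which all tree-like formulas are solvable, with the following property. Fix $m\le r$, types $\tau_1,\dots,\tau_m$, values $d_1,\dots,d_m\in E$ and a set $I$ of at most $r$ variables. Let $y_1,\dots,y_m$ be uniformly random pairwise disjoint tuples avoiding $I$. Then with probability $1-o(1/n)$, uniformly in all these data, some $\sigma\in S$ lies in all but at most $2h$ of the sets $[\tau_i,d_i,y_i]$.
\end{lemma}

\begin{proof}
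We first pass to a subset on which the safe values no longer change. Let $g\ge0$ be the least integer for which there are $W\subseteq S$ and $j\ge0$ such that $W$ is $(j+r^g)$-large and $|E(W,j)|\le g$. The choice $W=S$, $j=0$ shows that $g\le4$, and Lemma~\ref{lem:safe} shows that $g\ge1$. Fix such $W$ and $j$, and put $E=E(W,j)$ and $\lambda=r^{g-1}$. By Lemma~\ref{lem:safe}, all tree-like formulas are solvable over $E$. Moreover,
\begin{equation}\label{eq:stable}
E(W',j')=E\quad\text{if $j'\ge j$ and $W'\subseteq W$ is $(j'+\lambda)$-large.}
\end{equation}
Indeed, $E(W',j')$ is contained in $E$, and it has at least $g$ elements by minimality.

Now put $j_i=j+(r-i)\lambda$ and $W_0=W$. For $i=1,\dots,m$, let $W_i=W_{i-1}\cap[\tau_i,d_i,y_i]$ if this set is $j_i$-large. Otherwise \emph{skip} $i$ and let $W_i=W_{i-1}$. In either case $W_i$ is $j_i$-large.

By (\ref{eq:stable}), $d_i$ is safe for $(W_{i-1},j_i)$. Given the earlier tuples, $y_i$ is uniform over more than half of all tuples, so $i$ is skipped with conditional probability at most $2b$. More than $2h$ skips therefore have probability at most $(2br)^{2h+1}=o(1/n)$. Take any $\sigma\in W_m$.\qed
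\end{proof}

\subsection{Many disjoint repairs}

\begin{lemma}\label{lem:repair}
Fix $u\le K$. The following holds with probability $1-o(1/n)$. If $\Phi_{u+\varepsilon}\in Q$, then $\Phi_u$ contains pairwise disjoint, possibly empty, sets $X_1,\dots,X_R$ of at most $2h$ constraints each, such that every $\Phi_u+e-X_i$ is nearly $q$-satisfiable.
\end{lemma}

\begin{proof}
Explore $\Phi_u$ from $e$ in layers. Put $\Lambda_0=\{e\}$, and let $\Lambda_j$ consist of the constraints not yet seen that share a variable with $\Lambda_{j-1}$. Call $\Lambda_j$ \emph{regular} if each of its constraints has exactly one variable from earlier layers, and its other variables occur in no other constraint of $\Lambda_j$.

With probability $1-o(1/n)$, the layers $\Lambda_0,\dots,\Lambda_{R+1}$ together have at most $r$ variables, at most $r$ constraints and at most one cycle. Indeed, all degrees are at most $\log n$ except with superpolynomially small probability, which gives the size bounds. Each variable revealed in the exploration repeats an earlier one with probability $O(r/n)$, so two repetitions have probability $O(r^4/n^2)$. Every irregular layer closes a new cycle, so at least $R$ of $\Lambda_1,\dots,\Lambda_{R+1}$ are regular. It suffices to find a suitable set $X$ inside each regular layer.

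Fix $1\le j\le R+1$ and condition on the layers before $\Lambda_j$. We may assume that they form a tree-like or unicyclic formula $F$ on a set $I$ of at most $r$ variables. The rest of $\Phi_u$ splits into two independent parts: the constraints that meet $I$, which form $\Lambda_j$, and those that avoid $I$, which form a formula $G$. Condition on $G$. Let $S\subseteq D^n$ be the set of pairs that satisfy $G$ and have overlap within $1/\sqrt n$ of $q$.

If $\Phi_{u+\varepsilon}\in Q$, then $S$ survives the arrivals in $(u,u+\varepsilon]$, which form $L$ batches. When $S$ is not $L$-large this has probability less than $\theta_L=n^{-2}$. So assume that $S$ is $L$-large, and take $E$ from Lemma~\ref{lem:attach}. By (iv), some $\alpha\in E^I$ satisfies $F$. This is the only use of (iv).

Condition further on $\Lambda_j$ being regular, on its size $m\le r$, and on the variable $z_i\in I$ and the type $\tau_i$ by which each of its constraints is attached. Their remaining variables form uniformly random disjoint tuples $y_i$ avoiding $I$. Apply Lemma~\ref{lem:attach} with $d_i=\alpha(z_i)$, and overwrite the resulting $\sigma$ by $\alpha$ on $I$. The new pair satisfies $F$, $G$ and all but at most $2h$ constraints of $\Lambda_j$. Its overlap has changed by at most $r/n\le1/\sqrt n$.\qed
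\end{proof}

\noindent\textbf{Theorem~\ref{thm:sharp}(a) and (b).}
We prove (\ref{eq:goal}). If $\Delta>3\varepsilon$, then for some multiple $s$ of $\varepsilon$ in $[0,K-2\varepsilon]$ the event
\[
\mathcal A_s=\{\Phi_s+e\notin Q,\ \Phi_{s+2\varepsilon}\in Q\}
\]
occurs. Fix $s$ and put $u=s+\varepsilon$. Then $\mathcal A_s$ is contained in
\[
\mathcal B=\{\Phi_u+e\notin Q,\ \Phi_{u+\varepsilon}\in Q\}.
\]
On $\mathcal B$ we have $\Delta\ge\varepsilon$, so $\Pr[\mathcal B]\le1/(\varepsilon n)$ by (\ref{eq:var}) and Markov's inequality.

Condition on $e$, $\Phi_u$ and $\Phi_{u+\varepsilon}$ for which $\mathcal B$ occurs. Discarding an event of unconditional probability $o(1/n)$, assume that $|\Phi_u|\le2Kn$ and that the sets $X_i$ of Lemma~\ref{lem:repair} exist. The formula $\Phi_s$ arises from $\Phi_u$ by deleting each constraint independently with probability $\varepsilon/u\ge\varepsilon/K$. As the $X_i$ are disjoint, one of them is entirely deleted except with probability at most
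\[
\delta_R=\bigl(1-(\varepsilon/K)^{2h}\bigr)^R .
\]
By Lemma~\ref{lem:thin}, applied to each $\Phi_u+e-X_i$, we get $\Phi_s+e\in Q$ except with probability $\delta_R+o(1)$. Therefore
\[
\limsup_{n\to\infty}\,n\Pr[\mathcal A_s]\le\delta_R/\varepsilon .
\]
Since $h$ does not depend on $R$, the right side tends to $0$ as $R\to\infty$. Summing over the boundedly many $s$ gives (\ref{eq:goal}).\qed

\section{Proof of Proposition~\ref{prop:iv}}

Suppose that all tree-like formulas are solvable over $E$. By (i), each coordinate takes both values on $E$, so $E$ contains $\{00,11\}$ or $\{01,10\}$. In the first case Lemma~\ref{lem:cycle} solves every unicyclic formula with $B=A$.

In the second case, note that a nonempty $C^*$ fixes no variable. Under the assumption on the $C^*$, Lemma~\ref{lem:cycle} applied to these relations solves every unicyclic formula with $B=\overline A$. For a $k$-clause with $k\ge3$, $C^*$ omits only two complementary tuples, so it allows all values on any two variables. For a relation invariant under complementation, $C^*=C$.

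It remains to treat $k$-XOR-SAT with $k$ odd, and positive 1-in-$k$ SAT. A single constraint is unsolvable over $\{01,10\}$, and for 1-in-$k$ also over $\{01,10,11\}$. In the remaining cases $|E|=3$, and within a constraint each value of one variable is compatible with at least two values of any other. For 1-in-$k$ over $\{00,01,10\}$ this is because any two distinct values are compatible. For XOR it is because the sum of the other $k-2$ variables takes at least three of the four values in $\mathbb F_2^2$. Now assign the cycle variables in order. The last one has a permitted value, since two 2-element subsets of $E$ intersect. Then extend the solution along the pendant trees.\qed

\section{Proof of Theorem~\ref{thm:coarse}}

For even $k\ge6$ the relation rejects both constant tuples, fixes no variable, and allows any two variables to equal $1$ together. So (i)--(iii) hold.

Let $H$ be the binary entropy function, with natural logarithms. Fix $\delta\in(0,1/10)$ with $H(2\delta)<1/120$. Take $k$ so large that $(1-2\delta)^{k-2}\le1/4$, and let $0<q<\min\{\delta,\exp(-k/20)\}$. We show that there is a constant $a\in(0,1/2)$ such that, for large $n$,
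\begin{equation}\label{eq:coarse}
\Pr[\Phi_{1/20}\notin Q]<1/2,\qquad\Pr[\Phi_{1/40}\notin Q]\ge a .
\end{equation}
It follows that $(p_{1-a}-p_a)/p_{1/2}\ge1-p_a/p_{1/2}\ge1/2-o(1)$, as required.

\smallskip\noindent\textbf{Density $1/20$.}
Associate with each constraint the two equations $x_1\oplus x_2=1$ and $x_3\oplus\dots\oplus x_k=1$. If $A$ solves this linear system, then $A$ and $\overline A$ both satisfy the formula. Flipping $\overline A$ on $\lfloor qn\rfloor$ isolated variables, which exist w.h.p., gives the required overlap. So it suffices to bound the probability that the rows of the system are linearly dependent.

Condition on the number of rows, which is $m=(0.1+o(1))n$ w.h.p. Fix $s$ rows. They have an even number $w\ge2s$ of positions. Let $\xi$ be the mean of $n$ independent uniform signs. If the positions were filled independently, the rows would sum to zero with probability
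\[
\Ex\xi^{w}\le\Ex\xi^{2s}\le(2s-1)!!\,n^{-s}\le(s/n)^s .
\]
Indeed, expanding $\xi^w$ shows that $\Ex\xi^w$ is the probability that every variable occurs an even number of times, and the middle bound counts pairings. Requiring distinct variables within constraints costs a factor at most $(1+O(1/n))^s$. Since $\binom ms\le(3m/s)^s$, a dependence has probability at most $\sum_{s\ge1}(0.3+o(1))^s=3/7+o(1)$. This proves the first half of (\ref{eq:coarse}).

\smallskip\noindent\textbf{Density $1/40$.}
Let $V\subseteq\mathbb F_2^n$ be the kernel of the long rows $x_3\oplus\dots\oplus x_k$. A vector of weight in $[\delta n,2\delta n]$ has odd intersection with a random long row with probability at least $(1-(1-2\delta)^{k-2})/2-o(1)\ge1/3$. So it lies in $V$ with probability at most $\exp(-n/120)$. There are at most $\exp(H(2\delta)n)$ such vectors, so w.h.p.\ $V$ contains none.

In that case the vectors of $V$ of weight below $\delta n$ form a subspace. Let $Z$ be the union of their supports. Their average weight is $|Z|/2$, so $|Z|<2\delta n$. If $A,B$ witness $q$-satisfiability, the indicator $A\oplus B\oplus\mathbf 1$ of their agreement set has weight below $\delta n$. It lies in $V$ because $k-2$ is even. Thus \emph{$A$ and $B$ are complementary outside $Z$}.

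A triangle of clauses $x\vee y$, $y\vee z$, $z\vee x$ outside $Z$ now rules out every such pair. Each of $A,B$ has at most one zero on the triangle, whereas together they have three.

It remains to find the triangle. Given the long rows, draw the pairs $(x_1,x_2)$ independently and uniformly, and then redraw those that meet their own long row until they do not. The first draw is a random graph of average degree $1/20+o(1)$, so it has a triangle with probability bounded away from $0$ \cite[Ch.~3]{JLR}. By symmetry, a randomly chosen triangle sits on a uniform triple of variables, independently of the long rows. It avoids $Z$ with probability at least $1-6\delta$, and w.h.p.\ none of its edges is redrawn. This proves the second half of (\ref{eq:coarse}).\qed

\section{Proof of Theorem~\ref{thm:2sat}}

The local move in the next lemma is the one used in \cite{Is07}.

\begin{lemma}\label{lem:move}
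Let $c$ be bounded above by a constant less than $1$. The following holds w.h.p.\ for every solution $B$ of $\Phi_c$, every literal $\ell$ true in $B$ and every assignment $A$. One can copy from $B$ to $A$ the values of $O(\log n)$ variables, including that of $\ell$, without violating any clause that $A$ satisfied.
\end{lemma}

\begin{proof}
Read a clause $\alpha\vee\beta$ as the implications $\overline\alpha\to\beta$ and $\overline\beta\to\alpha$. All literals reachable from $\ell$ are true in $B$. Make them true in $A$. If this falsifies one literal of a clause, the other is reachable and hence true.

To bound their number, explore from $\ell$, stopping if two complementary literals appear. This never happens when $\ell$ is true in a solution. Until then, each explored literal $\alpha$ leads on only through unrevealed clauses containing $\overline\alpha$, whose number is dominated by a Poisson variable of mean $c$. The total size of a subcritical Poisson branching process has an exponential tail. A union bound over the $2n$ literals finishes the proof.\qed
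\end{proof}

\noindent\textbf{Theorem~\ref{thm:2sat}(a).}
Given solutions $A\ne B$, apply the lemma to a literal true in $B$ and false in $A$. This gives a solution closer to $B$, and we repeat.\qed

\smallskip\noindent\textbf{Theorem~\ref{thm:2sat}(b).}
Take $c_n$ from Theorem~\ref{thm:sharp}(c) with $\omega=\lceil\log n\rceil$, and put $c_n'=\min\{c_n,1\}$. Random 2-SAT is w.h.p.\ satisfiable at any fixed density below $1$ and unsatisfiable at any fixed density above $1$ \cite{CR}. Hence $\Phi_{(1+\varepsilon)c_n'}\notin Q$ w.h.p.

At density $(1-\varepsilon/2)c_n'$ there are w.h.p.\ a solution, and a pair of overlap within $1/\sqrt n$ of $q$ that violates at most $\omega$ clauses. Lemma~\ref{lem:move} repairs these clauses one at a time, with $O(\log^2n)$ changes in all. So the formula is nearly $q$-satisfiable, and Lemma~\ref{lem:thin} gives $\Phi_{(1-\varepsilon)c_n'}\in Q$ w.h.p.\qed

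\smallskip\noindent\textbf{Theorem~\ref{thm:2sat}(c).}
The pairs of variables in the clauses form a random multigraph $G$ of average degree $2c>1$. Its giant component has a linear excess of edges over vertices \cite[Ch.~5]{JLR}. So w.h.p.\ the cycle space of $G$ has dimension at least $2\gamma n$, for a constant $\gamma>0$. If $q_0$ is small, a Poisson tail bound and a union bound show that w.h.p.\ every set of at most $q_0n$ vertices meets at most $\gamma n$ edges. Fix such a $G$. Whenever $|U|\ge(1-q_0)n$, the cycle space of $G[U]$ has dimension at least $\gamma n$.

If two solutions $A,B$ disagree throughout $U$, then each clause inside $U$ has exactly one literal true in $A$. This is a linear system on the edges of $G[U]$, and the random signs make its right-hand sides independent and uniform. It is solvable with probability at most $2^{-\gamma n}$. There are at most $\exp(H(q_0)n)$ sets $U$, so for small $q_0$ w.h.p.\ none of these systems is solvable.\qed

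\end{document}
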